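\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{framed}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Identification of Hawkes processes from short windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a stationary linear Hawkes process is determined by its distribution on a time window that may be far shorter than its memory. We consider subcritical processes with positive baseline intensities and excitement functions of bounded variation. In the univariate case, the distribution on an arbitrarily short window determines the branching coefficient, with exactly one exception: a rectangular excitement function that is at least as long as the window. If the excitement function is nonincreasing and its plateaus are uniformly shorter than the window, then the window determines this function at \emph{all} lags. No analyticity or parametric form is assumed. We prove a multivariate version for excitement matrices that repeat no segment and have no large downward jumps. In the second part of the paper, we estimate the branching coefficient from bin counts in $n$ independent windows of fixed length. On a class of twice differentiable univariate excitement functions with a power-law envelope, the estimator converges uniformly at a power of $1/\log n$, and no estimator converges uniformly at a power of $1/n$.

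Keywords: Hawkes process; identifiability; branching coefficient; long memory; truncation
\end{abstract}

\section{Introduction}
This paper shows that the long memory of a Hawkes process is encoded in its short-time distribution; see Theorems~\ref{thm:K} and~\ref{thm:H} for identification and Theorem~\ref{thm:est} for estimation. Suppose that we know the law of a stationary, subcritical, univariate Hawkes process on a window of length $L$, and that the excitement function has bounded variation. Two events at a distance larger than $L$ are never seen together. Nevertheless, the window determines the expected number of children of an event, including children born after an arbitrarily long delay. The only exceptions are rectangular excitement functions of length at least $L$. If the excitement function is strictly decreasing on its support, for example, the window even determines the delay distribution of all these children. Gaussian autoregressions behave quite differently: $p$ consecutive values determine $p-1$ partial autocorrelations and leave all the others free.

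The model goes back to \citet{hawkes71} and \citet{hawkes74}. Our question comes from the data analysis of \citet{kirchner17}, who fits Hawkes processes to 182 half-hour windows of order flow and finds power-law decay with exponents close to one. For the selfexcitement of limit orders, truncation at ten seconds gives him a branching coefficient of $0.59$, whereas one extrapolation of the power law gives $1.9$. He points out that such tails can place much of the offspring thousands of years beyond the data window, and he leaves the choice between truncation and extrapolation to the analyst. The treatment of long lags is also central to the debate on whether markets are critical \citep{hardiman13,filimonov15}. Our results show that, within the Hawkes model, the window law decides between truncation and extrapolation. They also show that the information is expensive to extract without parametric assumptions.

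Section~\ref{sec:window} introduces the model and our main tool, a transform built from short bursts of events. Section~\ref{sec:ident} states the identification theorems, illustrates them, and compares them with earlier work. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{proofs}.

\section{Hawkes processes on a window}\label{sec:window}
We first fix the model and describe how the unobserved past enters the window. Then we explain how its influence can be separated from the excitement inside the window.

\subsection{The Hawkes process}
A $d$-variate Hawkes process $N$ with baseline intensity $\eta$ and excitement function $H=(h_{i,j})$ has the conditional intensity
\[
\Lambda(t)=\eta+\int_{(-\infty,t)}H(t-s)\,N(\d s).
\]
We call $(\eta,H)$ \emph{admissible} if $\eta\in(0,\infty)^d$, if each $h_{i,j}:[0,\infty)\to[0,\infty)$ is integrable, right-continuous and of bounded variation, and if the \emph{branching matrix} $K:=\int_0^\infty H(t)\,\d t$ has spectral radius less than one. We always consider the stationary version. It is a Poisson cluster process: immigrants of type $j$ arrive at rate $\eta_j$, and an event of type $j$ at time $T$ has children of type $i$ at rate $h_{i,j}(\cdot-T)$. The mean intensity $m$ satisfies
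\begin{equation}\label{mean}
m=\eta+Km .
\end{equation}
We write $|v|:=\sum_i|v_i|$ for vectors, $h_{\cdot,j}$ for the $j$-th column of $H$, and
\[
\alpha_i:=h_{i,i}(0),\qquad G_j(t):=\int_0^t|h_{\cdot,j}(s)|\,\d s .
\]
For $d=1$ we drop the indices and call $K$ the \emph{branching coefficient}.

Fix $L>0$. The \emph{window law} $P_L$ is the distribution of the events in $(0,L]$. It determines $m$. Quantities that belong to a second admissible model carry a tilde.

\subsection{The carry-over}
The events up to time $\tau$ act on the future through the \emph{carry-over}
\[
Y^\tau(t):=\eta+\int_{(-\infty,\tau]}H(\tau+t-s)\,N(\d s),\qquad t\ge0 .
\]
We put $Y:=Y^0$. A cluster whose events before time $0$ have ages $v_1,\dots,v_n$ and types $j_1,\dots,j_n$ contributes
\begin{equation}\label{y}
y(t)=\sum_{a=1}^n h_{\cdot,j_a}(v_a+t),\qquad 0\le t<L,
\end{equation}
to $Y$. The nonzero contributions form a Poisson process on a space of functions. Its mean measure $\nu$ is the L\'evy measure of $Y$, and $\int y_i(t)\,\nu(\d y)\le m_i$.

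\subsection{Intuition of the argument}
Inside the window, $N$ is a Hawkes process with the unobserved random baseline $Y$. Clustering may therefore come from excitement or from a large value of $Y$. We tell the two apart with bursts. The probability of $n$ almost simultaneous events is proportional to
\[
\E\big[Y(0)(Y(0)+\alpha)\cdots(Y(0)+(n-1)\alpha)\big].
\]
If $\alpha$ is known, these numbers give the distribution of $Y(0)$. Its lower endpoint is $\eta$, and \eqref{mean} then gives $K$. The main difficulty is to find $\alpha$. We obtain it as the location of a singularity in the generating function of two neighbouring bursts. Rectangles have no such singularity.

The excitement at long lags is found in a second step. Clusters with a single event contribute pieces of $h$ of length $L$ to $\nu$, taken from all over the half-line. Their positions are not recorded, but the pieces overlap and can be put together again.

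\subsection{The burst transform}
Put $\lg_\alpha(u):=\alpha^{-1}\log(1+\alpha u)$ for $\alpha>0$ and $\lg_0(u):=u$. Choose $\tau\ge0$, \emph{sites} $0=t_1<\dots<t_r=T$ with $\tau+T<L$, and types $i_1,\dots,i_r$. We always choose the sites such that their positive differences are continuity points of the excitement functions under consideration. For $n\in\N_0^r$, let $E_\Delta(n)$ be the event that the bin $(\tau+t_a,\tau+t_a+\Delta]$ contains $n_a$ events of type $i_a$ for each $a$, and that $(\tau,\tau+T+\Delta]$ contains no other events.

\begin{proposition}\label{prop:burst}
Let $Z$ be a bounded function of the events in $(0,\tau]$. The limits $\pi(n):=\lim_{\Delta\downarrow0}\Delta^{-|n|}\E[Z;E_\Delta(n)]$ exist. For $u$ in a complex neighbourhood of zero that depends only on $(\eta,H,L)$,
\begin{equation}\label{M}
\sum_n\pi(n)\prod_{a=1}^r(-u_a)^{n_a}=M(u):=\E\Big[Z\exp\Big(-\int_0^T|Y^\tau|-\sum_{a=1}^rx_aY^\tau_{i_a}(t_a)\Big)\Big],
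\end{equation}
where $x_r,\dots,x_1$ are defined recursively by
\begin{equation}\label{x}
x_a=\lg_{\alpha_{i_a}}\Big(u_a\exp\Big(-G_{i_a}(T-t_a)-\sum_{b>a}x_b\,h_{i_b,i_a}(t_b-t_a)\Big)\Big).
\end{equation}
Two admissible models with the same window law have the same function $M$, both near zero and on $[0,\infty)^r$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:prop}.
\end{proof}

Campbell's formula turns \eqref{M} into the following identity.
\begin{framed}
\centerline{\emph{Basic identity}}
\smallskip\noindent
For $Z=1$, $\tau=0$ and $u\in[0,\infty)^r$,
\begin{equation}\label{basic}
-\log M(u)=T|\eta|+\sum_ax_a\eta_{i_a}+\int\Big(1-e^{-\int_0^T|y|-\sum_ax_ay_{i_a}(t_a)}\Big)\nu(\d y).
\end{equation}
The left-hand side is determined by the window law. By dominated convergence, the integral is $o(|x|)$ as $|x|\to\infty$.
\end{framed}

Once the excitement inside the window is known, so is the law of the carry-over.
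\begin{proposition}\label{prop:carry}
\emph{(a)} If $P_L=\tilde P_L$ and $H=\tilde H$ on $[0,L)$, then $\nu=\tilde\nu$.

\emph{(b)} Let $0<T\le L$, and let $X$ be an integrable function of the events in $(-\infty,0]$. If $\E[ZX]=0$ for all bounded functions $Z$ of the events in $(0,T]$, then $\E[X\,|\,Y(t),\,t<T]=0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:prop}.
\end{proof}

\section{The identification theorems}\label{sec:ident}
We treat the branching coefficient first and the whole excitement function second. Examples and a discussion of earlier work follow.

\subsection{The branching coefficient}
A \emph{rectangle of length $s$} is an excitement function $\alpha1_{[0,s)}$ with $\alpha>0$.

\begin{theorem}\label{thm:K}
Let $d=1$ and $L>0$, and let $(\eta,h)$ be admissible.
\begin{itemize}
\item[(a)] Suppose that $h$ is not a rectangle of length at least $L$. Then every admissible $(\tilde\eta,\tilde h)$ with $\tilde P_L=P_L$ satisfies
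\[
\tilde\eta=\eta,\qquad\tilde K=K,\qquad\tilde h=h\ \text{ on }[0,L).
\]
\item[(b)] Suppose that $h=\alpha1_{[0,s)}$ with $\alpha>0$ and $s\ge L$. Then $P_L$ is the law of a Poisson process whose constant rate is gamma distributed with shape $\theta=\eta/\alpha$ and scale $\beta=\alpha/(1-\alpha s)$. Every $\tilde K\in[\beta L/(1+\beta L),1)$ is the branching coefficient of a rectangular model with this window law.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices~\ref{pf:lemmas} and~\ref{pf:K}.
\end{proof}

\subsection{The excitement function}
Let $s_j\in[0,\infty]$ be the right end of the support of $h_{\cdot,j}$, with $s_j=0$ for a zero column.

\begin{definition}
The \emph{segments} of $H$ of length $\ell>0$ are the functions $t\mapsto h_{\cdot,j}(v+t)$ on $(0,\ell)$, indexed by the pairs $(j,v)$ with $0\le v<s_j$. We call $H$ \emph{nonrepeating at scale $\ell$} if these segments are nonzero and pairwise distinct. An $\R^d$-valued function on an interval is \emph{elementary} if it has the form $b+ce^{\gamma t}$ or $b+ct$ with $b,c\in\R^d$ and $\gamma\in\R$. We say that $H$ has \emph{no large drops} if, for each $i$ with $\alpha_i>0$, no $h_{i,j}$ has a downward jump of size $\alpha_i$ or more.
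\end{definition}
The last condition holds if $H$ is continuous or if its diagonal vanishes at zero.

\begin{theorem}\label{thm:H}
Let $(\eta,H)$ and $(\tilde\eta,\tilde H)$ be admissible with $P_L=\tilde P_L$. Suppose that $H$ is nonrepeating at some scale $\ell<L$. If $d>1$, suppose also that $H$ has no large drops. Then each of the following conditions implies that $\tilde\eta=\eta$ and $\tilde H=H$ on $[0,\infty)$:
\begin{itemize}
\item[(a)] $\tilde H$ is also nonrepeating at scale $\ell$;
\item[(b)] no segment of $H$ of length $\ell$ is elementary.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:H}.
\end{proof}

In case (b), the competing model is an arbitrary admissible one. The same is true in the following corollary. A \emph{plateau} of $h$ is an interval on which $h$ is constant and positive.

\begin{corollary}\label{cor}
Let $d=1$, and let $(\eta,h)$ be admissible. Suppose that $h$ is nonincreasing and that all its plateaus have length at most $\ell$, where $0<\ell<L$. Then no other admissible model has the window law $P_L$.
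\end{corollary}
\begin{proof}
See Appendix~\ref{pf:H}.
\end{proof}
By Theorem~\ref{thm:K}(b), the corollary fails for $\ell=L$.

\subsection{Examples}
\subsubsection*{Truncation and extrapolation}
Corollary~\ref{cor} covers subcritical exponentials, power laws $c(1+t)^{-p}$, their truncations at any lag, and histograms with strictly decreasing heights and a common bin size less than $L$. A power law and its truncation therefore never have the same window law, wherever we truncate and however we adjust the baseline. The delayed power law $c\,1_{t\ge\eps}t^{-p}$ used by \citet{kirchner17} is covered by Theorem~\ref{thm:H}(b) if $\eps<L$.

\subsubsection*{Delayed crossexcitement}
Let $H$ be continuous and admissible with $h_{j,j}(t)=c_j(1+t)^{-p_j}$, where $c_j>0$ and the $p_j$ are distinct. Then Theorem~\ref{thm:H}(b) applies, whatever the off-diagonal entries are. In particular, a crossexcitement that only starts at a lag much larger than $L$ is identified together with its delay.

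The selfexcitement serves as a clock here. Suppose instead that $d=2$, that $h_{2,1}$ is a fixed bump shifted to $[s,s+1]$ with $s>L$, and that all other entries vanish. Then the two components are independent on the window, and $P_L$ does not depend on $s$.

\subsection{Comparison with earlier results}
\citet{bacry16} show that the mean and the covariance density at \emph{all} lags determine a Hawkes process. Their estimator and the bin-count estimator of \citet{kirchner17} rest on this second-order structure, and they only estimate the excitement at lags that occur in the data. \citet{herrera26} studies minimax inference for the branching coefficient under long memory with completely monotone excitement. \citet{jung26} consider Hawkes processes with a latent signal in the baseline and use third-order cumulants for identification in parametric families. We know of no earlier result that identifies a nonparametric branching coefficient, or the excitement beyond the window, from a window of fixed length.

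The closest work in method is \citet{petrillo26}, who shows that a stationary Hawkes process with continuous nonzero excitement is a Cox process exactly when the excitement is exponential. He lets groups of events coalesce and obtains the rising factorial moments \eqref{pi} for a deterministic baseline. He also uses exponential tilting to isolate a lower endpoint. His argument removes the past by conditioning on a long empty interval. That is impossible in our setting, where the past is the object to be recovered.

Several other ingredients are classical. The ambiguity in Theorem~\ref{thm:K}(b) is a stationary form of the ambiguity between contagion and heterogeneity \citep{feller43}. The gamma mixture is an instance of insensitivity in queues with state-dependent arrivals \citep{brumelle78}; see also \citet{daw22}. Recovering a string without long repeats from its substrings is a standard idea \citep{ukkonen92}. Section~\ref{sec:est} uses Chebyshev approximation and moment matching in the manner of \citet{wu19}, and the expansion over family trees of \citet{jovanovic15}.

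\section{Estimation from many windows}\label{sec:est}
We now observe $n$ independent samples from $P_L$, with $d=1$ and $L$ fixed. For $A\ge2$ and $\gamma>0$, let $\Theta$ be the set of admissible models for which $h$ is twice continuously differentiable and
\[
A^{-1}\le\eta\le A,\qquad K\le1-A^{-1},\qquad h(t)+|h'(t)|+|h''(t)|\le A(1+t)^{-1-\gamma}.
\]
Let $R_n:=\inf_{\hat K}\sup_\Theta\E|\hat K-K|$ be the minimax risk.

\begin{theorem}\label{thm:est}
\emph{(a)} For every $r<\gamma/(2+2\gamma)$, there is an estimator based on bin counts with $\sup_\Theta\E|\hat K-K|=O((\log n)^{-r})$.

\emph{(b)} For every $\eps>0$, we have $n^\eps R_n\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:est}.
\end{proof}

The estimator matches the frequencies of a slowly growing list of burst patterns. It has no support parameter, and its error vanishes although the omitted mass $\int_L^\infty h$ stays fixed. Part (b) is a worst-case statement over $\Theta$. It does not exclude faster rates in parametric families.

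\section{Conclusion}\label{sec:concl}
Among admissible univariate models, an arbitrarily short window determines the branching coefficient unless the excitement is a long rectangle. Under the nonrepetition conditions of Theorem~\ref{thm:H}, it determines the whole process, also in the multivariate case. Our recovery uses rare bursts and the exact form of the model, so the estimator is a proof of possibility and not a recommendation for order-book data.

We do not know whether long rectangles are the only univariate excitement functions that the window fails to determine at all lags. The exact minimax rate is also open, and we have not treated unbounded excitement functions or critical processes.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proofs of Propositions~\ref{prop:burst} and~\ref{prop:carry}}\label{pf:prop}
We begin with a dominating variable. For $v\ge-L$, let $f(v)$ be the sum over $i,j$ of $h_{i,j}(v^+)$ and of the variation of $h_{i,j}$ on $(v^+,v^++L]$. This function is bounded and integrable. Put $V:=|\eta|+\sum f(-T_k)$, where the sum runs over all events $T_k\le L$. Then $V$ bounds $|Y^\tau(t)|$ for $\tau+t\le L$. It also bounds the summed variations, inside the window, of the functions $t\mapsto H(t-T_k)$, $t\ge T_k$.

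Let $S_j$ be the size of a cluster with an immigrant of type $j$. Campbell's formula and $e^z-1\le ze^z$ give
\begin{equation}\label{V}
\log\E e^{c(V-|\eta|)}\le c\|f\|_1\sum_j\eta_j\,\E\big[S_je^{c\|f\|_\infty S_j}\big].
\end{equation}
This is finite for small $c>0$, because the total progeny of a subcritical Poisson branching process has an exponential moment.

Given the events up to $\tau$, the events in $(\tau,\tau+T]$ have the density
\begin{equation}\label{janossy}
e^{-\int_0^T|Y^\tau|}\prod_{k=1}^n\Big(Y^\tau_{j_k}(z_k)+\sum_{l<k}h_{j_k,j_l}(z_k-z_l)\Big)e^{-G_{j_k}(T-z_k)}
\end{equation}
at the times $\tau+z_1<\dots<\tau+z_n$ with types $j_1,\dots,j_n$. This is the usual likelihood formula; see \citet{daley03}, Sections~7.2 and~7.3.

\medskip\noindent\emph{Proof of Proposition~\ref{prop:burst}.}
Integrate \eqref{janossy}, with $T+\Delta$ in place of $T$, over the bins. The ordered times in bin $a$ have volume $\Delta^{n_a}/n_a!$. Right-continuity and dominated convergence yield
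\begin{equation}\label{pi}
\pi(n)=\E\Big[Ze^{-\int_0^T|Y^\tau|}\prod_{a=1}^r\frac{e^{-n_aG_{i_a}(T-t_a)}}{n_a!}\prod_{k=0}^{n_a-1}(W_a+k\alpha_{i_a})\Big],
\end{equation}
where $W_a:=Y^\tau_{i_a}(t_a)+\sum_{b<a}n_bh_{i_a,i_b}(t_a-t_b)$. Sum over $n_r,\dots,n_1$ in this order, using
\[
\sum_{n\ge0}\frac{(-u)^n}{n!}\prod_{k=0}^{n-1}(W+k\alpha)=e^{-W\lg_\alpha(u)} .
\]
The sum over $n_a$ leaves the factor $e^{-x_aW_a}$. Its dependence on $n_b$, $b<a$, multiplies $u_b$ by $e^{-x_ah_{i_a,i_b}(t_a-t_b)}$. This gives \eqref{M} and \eqref{x}.

If we replace $Z$ by $|Z|$ and each $u_a$ by $-|u_a|$, all terms become nonnegative, and $x=O(|u|)$ uniformly in the sites. So \eqref{V} justifies the interchanges for small $|u|$. Finally, $\pi$ is determined by $P_L$, and $M$ is real analytic on $(0,\infty)^r$ and continuous on $[0,\infty)^r$. \hfill$\square$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:carry}.}
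Take $\tau=0$. The numbers $\E[ZX]$ determine the expectation of $X$ times \eqref{janossy} for almost all $z$. Up to a positive factor, the product in \eqref{janossy} equals $\prod_kY_{j_k}(z_k)$ plus products of lower degree. The factor and all coefficients depend only on $H$ on $[0,T)$. By induction on $n$, we obtain
\[
\E\Big[Xe^{-\int_0^T|Y|}\prod_{k=1}^nY_{j_k}(z_k)\Big]
\]
almost everywhere, and these moments vanish if all $\E[ZX]$ do. Multiply by $\prod_k(1-g_{j_k}(z_k))$ with $0\le g_j\le1$, integrate, and sum over the types and over $n$. The result is $\E[X\exp(-\sum_j\int_0^Tg_jY_j)]$.

Uniqueness of Laplace functionals proves (b). With $X=1$ and $T=L$, it shows that $Y$ and $\tilde Y$ have the same law on $[0,L)$. The law of an infinitely divisible random measure determines its L\'evy measure \citep[Theorem~3.20]{kallenberg17}, which proves (a). \hfill$\square$

\subsection{Two lemmas on bursts}\label{pf:lemmas}
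In this subsection, $d$ is arbitrary and $P_L=\tilde P_L$.

We first record a limit of \eqref{basic}. Suppose that $\alpha_{i_a}>0$ for $a<r$. Fix $u_r$ and compare it with the choice $u_r=0$. Let $u_1,\dots,u_{r-1}$ tend to infinity one after the other. By \eqref{x}, the numbers $x_1,\dots,x_{r-1}$ tend to infinity. The differences between the two values of $x_a$ stay bounded and converge to the solution of
\[
e_r=x_r,\qquad\alpha_{i_a}e_a=-\sum_{b>a}e_b\,h_{i_b,i_a}(t_b-t_a),\quad a<r.
\]
The two integrands in \eqref{basic} differ by at most a constant times $\sum_ay_{i_a}(t_a)$, which is $\nu$-integrable. Hence
\begin{equation}\label{ratio}
\log\frac{M(u_1,\dots,u_{r-1},0)}{M(u_1,\dots,u_r)}\longrightarrow\sum_ae_a\eta_{i_a}+\int_{B}e^{-\int_0^T|y|}\big(1-e^{-x_ry_{i_r}(T)}\big)\nu(\d y),
\end{equation}
where $B:=\{y:y_{i_a}(t_a)=0\text{ for all }a<r\}$.

\begin{lemma}\label{lem:large}
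\emph{(a)} We have $\alpha_i=0$ if and only if $\tilde\alpha_i=0$. If both are positive, then $\eta_i/\alpha_i=\tilde\eta_i/\tilde\alpha_i$, and $h_{i,i}/\alpha_i=\tilde h_{i,i}/\tilde\alpha_i$ on $[0,L)$.

\emph{(b)} If $\alpha_i=\tilde\alpha_i$ for all $i$, then $\eta=\tilde\eta$, $H=\tilde H$ on $[0,L)$, and $\nu=\tilde\nu$.
\end{lemma}
\begin{proof}
For one site of type $i$, \eqref{basic} gives $-\log M(u)\sim\eta_i\lg_{\alpha_i}(u)$ as $u\to\infty$. This shows whether $\alpha_i=0$. It determines $\eta_i$ in that case and $\eta_i/\alpha_i$ otherwise.

Now take the sites $0$ and $t$ with types $j$ and $i$. If $\alpha_j>0$, the limit \eqref{ratio} is
\[
\big(\eta_i-\eta_jh_{i,j}(t)/\alpha_j+o(1)\big)\lg_{\alpha_i}(u_2),\qquad u_2\to\infty .
\]
For $i=j$, this determines $h_{i,i}(t)/\alpha_i$. In the situation of (b), it determines $h_{i,j}(t)$. If $\alpha_j=0$, then \eqref{basic} gives
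\[
-u_1^{-1}\log M(u_1,u_2)\longrightarrow\eta_j\exp\big(-G_j(t)-h_{i,j}(t)\lg_{\alpha_i}(u_2)\big),\qquad u_1\to\infty,
\]
which again determines $h_{i,j}(t)$ in the situation of (b). Right-continuity takes care of the countably many excluded $t$, and Proposition~\ref{prop:carry}(a) gives $\nu=\tilde\nu$.
\end{proof}

Fix $i$. Let $D$ be the random signed measure on $(0,L]$ that describes the change of $\Lambda_i$ through the ageing of earlier events $(T_k,j_k)$:
\[
D(\d t):=\sum_{T_k<t}\d h_{i,j_k}(t-T_k).
\]
Its total variation is at most $V$, and we write $D^c$ for its continuous part. Almost surely, no difference of two distinct event times lies in a given countable set. So each atom of $D$ is a single jump of some $h_{i,j}$. We write $\sum_{J\in h_{i,j}}$ for a sum over the signed jumps of $h_{i,j}$ on $(0,\infty)$.

\begin{lemma}\label{lem:dipole}
If $\alpha_i\ne\tilde\alpha_i$, then the following statements hold in each of the two models.
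\begin{itemize}
\item[(a)] All jumps of $h_{i,1},\dots,h_{i,d}$ are negative integer multiples of $\alpha_i$, and
\[
\Gamma:=\sum_jm_j\Big(h_{i,j}(0)+\sum_{J\in h_{i,j}}J\Big)=0 .
\]
\item[(b)] $h_{i,i}(\eps)=\alpha_i+o(\eps)$ as $\eps\downarrow0$.
\item[(c)] $\E[Z\,D^c((\sigma,\sigma'])]=0$ for $0\le\sigma<\sigma'<L$ and all bounded functions $Z$ of the events in $(0,\sigma]$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_i$ and $\tilde\alpha=\tilde\alpha_i$, and assume $\alpha>\tilde\alpha$. By Lemma~\ref{lem:large}, $\tilde\alpha>0$, and $\rho:=h_{i,i}/\alpha$ is the same function on $[0,L)$ in both models. Put $\delta:=\eps+|1-\rho(\eps)|$. Let $\eps\downarrow0$ along any sequence of continuity points for which $(\eps,1-\rho(\eps))/\delta$ has a limit $(c_1,c_2)$. Then $c_1+|c_2|=1$.

\emph{Step 1: expansion.} Take the sites $0$ and $\eps$, both of type $i$, with $\tau\in(\sigma,\sigma')$ and $(u_1,u_2)=(-u,u)$ for a small real $u$. Put $w:=1+\alpha u$ and $g:=|h_{\cdot,i}(0)|$. By \eqref{x}, $x_2=\alpha^{-1}\log w$ and
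\begin{equation}\label{xsum}
x_1+x_2=\lg_\alpha\Big(u-u\,e^{-G_i(\eps)+(\alpha-h_{i,i}(\eps))x_2}\Big).
\end{equation}
Thus $(x_1+x_2)/\delta\to u(c_1g-c_2\log w)$. The exponent in \eqref{M} is
\[
-\int_0^\eps|Y^\tau|-(x_1+x_2)Y_i^\tau(0)-x_2\big(Y_i^\tau(\eps)-Y_i^\tau(0)\big).
\]
The last bracket equals $D((\tau,\tau+\eps])$ unless $(\tau,\tau+\eps]$ contains an event. For a given path, this happens on a set of $\tau$ of measure $O(\eps)$, and there the difference is $o(1)$. Almost surely, $D$ has no atom at $\sigma$ or $\sigma'$, and
\[
\frac1\eps\int_\sigma^{\sigma'}\big(e^{-x_2D((\tau,\tau+\eps])}-1\big)\d\tau\longrightarrow-x_2D^c((\sigma,\sigma'])+\sum_{\sigma<t\le\sigma'}\big(e^{-x_2D(\{t\})}-1\big).
\]
Indeed, the linear part of the integrand converges by Fubini's theorem. The remainder is quadratic in the increment, so its contribution is arbitrarily small once finitely many atoms have been treated separately.

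All terms are dominated by a constant times $Ve^{cV}$, where $c$ is small if $u$ and $\eps$ are. Therefore $\delta^{-1}\int_\sigma^{\sigma'}(M(-u,u)-\E Z)\,\d\tau$ converges to
\begin{align}
\Phi_Z(u):=\E\Big[Z\Big\{&-c_1\int_\sigma^{\sigma'}|\Lambda|-u(c_1g-c_2\log w)\int_\sigma^{\sigma'}\Lambda_i\notag\\
&-\frac{c_1\log w}{\alpha}D^c((\sigma,\sigma'])+c_1\sum_{\sigma<t\le\sigma'}\big(w^{-D(\{t\})/\alpha}-1\big)\Big\}\Big].\label{Phi}
\end{align}
By Proposition~\ref{prop:burst}, $\Phi_Z=\tilde\Phi_Z$ near zero. For $Z=1$, Campbell's formula shows that $F:=\Phi_1/(\sigma'-\sigma)$ is given by
\begin{align*}
F(u)=&-c_1|m|-m_iu(c_1g-c_2\log w)+\frac{c_1\Gamma}{\alpha}\log w\\
&+c_1\sum_jm_j\sum_{J\in h_{i,j}}\big(w^{-J/\alpha}-1\big).
\end{align*}

\emph{Step 2: the singularity.} Since the jumps are summable, $F$ is an entire function of $\zeta=\log w$. In the same way, $\tilde F$ is holomorphic in $u$ outside $(-\infty,-1/\tilde\alpha]$. The two functions agree for $u>-1/\alpha$, and $\tilde F$ is holomorphic at $-1/\alpha$. As a function of $\zeta$, $F$ is therefore $2\pi\mathrm{i}$-periodic and bounded as $\zeta\to-\infty$.

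Replace $\zeta$ by $\zeta+2\pi\mathrm{i}k$, divide the resulting change of $F$ by $k$, and let $k\to\infty$. The sum over the jumps contributes zero, by dominated convergence. We obtain
\[
c_2m_i(e^\zeta-1)+c_1\Gamma=0\qquad\text{for all }\zeta .
\]
Hence $c_2=0$, $c_1=1$ and $\Gamma=0$. Comparing the real parts of $F$ at $\zeta=0$ and $\zeta=2\pi\mathrm{i}$ gives $\sum_jm_j\sum_J(\cos(2\pi J/\alpha)-1)=0$. So all jumps are integer multiples of $\alpha$, and there are finitely many. A positive jump would make $F$ unbounded as $w\downarrow0$. This proves (a) for the first model. Now $F$ is a polynomial in $u$. So is $\tilde F$, and the same argument proves (a) for the second model.

Statement (b) holds because $c_2=0$ along every sequence. By (a), $\Phi_Z(u)$ is a polynomial minus $\alpha^{-1}\log(1+\alpha u)\,\E[ZD^c((\sigma,\sigma'])]$, and likewise for $\tilde\Phi_Z$. The functions $\log(1+\alpha u)$ and $\log(1+\tilde\alpha u)$ are linearly independent modulo polynomials. This proves (c) for both models.
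\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}\label{pf:K}
\emph{Proof of (a).} If $\alpha=\tilde\alpha$, the claim follows from Lemma~\ref{lem:large}(b) and $K=1-\eta/m$. Suppose that $\alpha\ne\tilde\alpha$, so that both are positive. We show that $h$ is then a rectangle of length at least $L$.

By Lemma~\ref{lem:dipole}(a), the jumps of $h$ are negative multiples of $\alpha$ and add up to $-\alpha$. Thus
\[
h=\alpha1_{[0,s)}+k
\]
for some $s>0$ and a continuous function $k$ of bounded variation with $k(0)=0$. The function $\tilde h$ has the same form.

\emph{Step 1: $h$ is constant on $[0,L)$.} If $h(v)=0$, then $h(v+\eps)\le|\d k|((v,v+\eps])$. Therefore
\[
\frac1\eps\int_0^\infty1_{\{h(v)=0\}}h(v+\eps)\,\d v\le\int\frac{\mathrm{Leb}\{v\in[z-\eps,z):h(v)=0\}}{\eps}\,|\d k|(\d z).
\]
The fraction is at most one, and it tends to zero if $h(z-)>0$. The remaining $z$ lie in $\{k=0\}\cup\{k=-\alpha\}$. The variation measure of a continuous function does not charge a level set \citep[Proposition~3.92]{ambrosio00}. So the left-hand side tends to zero.

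Apply \eqref{ratio} to the sites $0,t,t+\eps$ with $u_3=1$. With $\rho=h/\alpha$, we find $e_1+e_2+e_3=Q\lg_\alpha(1)$, where
\[
Q=(1-\rho(\eps))(1-\rho(t))+\rho(t)-\rho(t+\eps)
\]
is the same in both models. If $y(t)=0$, then every summand in \eqref{y} vanishes at $t$. The integral in \eqref{ratio} is therefore at most
\[
x_3\,m\int_0^\infty1_{\{h(v)=0\}}h(v+\eps)\,\d v=o(\eps),
\]
uniformly in $t$. Since $\eta/\alpha=\tilde\eta/\tilde\alpha$, equating the limits of the two models gives
\[
Q\,\frac\eta\alpha\big(\log(1+\alpha)-\log(1+\tilde\alpha)\big)=o(\eps).
\]
With Lemma~\ref{lem:dipole}(b), we get $\rho(t+\eps)-\rho(t)=o(\eps)$, uniformly over $t$ and $t+\eps$ in $(0,L)$ other than the two jump points. Summing over fine grids that avoid these points shows that $\rho$ is constant almost everywhere on $(0,L)$. Hence $s\ge L$ and $k=0$ on $[0,L]$.

\emph{Step 2: $k$ vanishes.} By Step 1, events inside the window do not contribute to $D^c$. So
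\[
C(t):=D^c((0,t])=\sum_{T_l\le0}\big(k(t-T_l)-k(-T_l)\big),\qquad t<L,
\]
is the continuous part of $Y$. It is adapted to the filtration of $Y$. By Lemma~\ref{lem:dipole}(c) and Proposition~\ref{prop:carry}(b), it is a martingale. A continuous martingale of finite variation is constant, so $C=0$.

The childless immigrants form a Poisson process of rate $\eta e^{-K}$ that is independent of all other events. Hence
\[
0=\mathrm{Var}\,C(t)\ge\eta e^{-K}\int_0^\infty(k(v+t)-k(v))^2\,\d v,\qquad t<L .
\]
Thus $k$ is constant, and $k=0$.

\medskip\noindent\emph{Proof of (b).} The configurations of $N$ on the blocks $((n-1)s,ns]$, shifted to $(0,s]$, form a Markov chain. From every state, it moves to the empty configuration with positive probability. So it has only one invariant law, and it suffices to check that the gamma mixture is invariant.

Let $z:(0,s]\to[0,1]$ be measurable. Let $1-g(t)$ be the expected product of $z$ over the events up to time $s$ of a cluster that starts at $t$, and put $w(t):=\exp(\alpha\int_t^sg)$. The branching property gives $1-g=z/w$. Hence $w'=-\alpha(w-z)$ and
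\[
w(0)-1=\alpha\int_0^s(w-z).
\]
In the generating functional of the block $(0,s]$, the immigrants contribute the factor $w(0)^{-\theta}$. An event at time $t-s\le0$ contributes $w(t)/w(0)$. If the preceding block follows the gamma mixture, the generating functional is therefore
\[
w(0)^{-\theta}\Big(1+\beta\int_0^s\Big(1-\frac{w}{w(0)}\Big)\Big)^{-\theta}=\Big(1+\beta\int_0^s(1-z)\Big)^{-\theta},
\]
where we used $1+\beta s=\beta/\alpha$. This is again the gamma mixture.

For any $\tilde s\ge L$, the choice $\tilde\alpha=\beta/(1+\beta\tilde s)$ and $\tilde\eta=\theta\tilde\alpha$ yields the same $(\theta,\beta)$, and $\tilde K=\beta\tilde s/(1+\beta\tilde s)$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:H} and Corollary~\ref{cor}}\label{pf:H}
Write $\varphi_j(v)$ for the function $h_{\cdot,j}(v+\cdot)$ on $(0,L)$. Because of the childless immigrants, $\nu$ charges every set that contains $\varphi_j(v)\ne0$ for a set of $v$ of positive Lebesgue measure. The next lemma says that larger clusters can imitate such a curve only in an elementary way.

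\begin{lemma}\label{lem:curve}
Let $H$ be nonrepeating at a scale $\ell<L$. Let $f$ be a bounded measurable $\R^d$-valued function, and let $\psi(v):=f(v+\cdot)$ on $(0,L)$ for $v$ in an open interval $U$. If $\nu(\psi(U))>0$ and no $\psi(v)$ is elementary, then $\psi(v)=\varphi_k(v')$ for some $v\in U$, some $k$, and some $v'<s_k$.
\end{lemma}
\begin{proof}
In \eqref{y}, we may omit the events with $v_a\ge s_{j_a}$. The immigration time and the delays in a cluster have densities, so the remaining ages do not charge Lebesgue null sets. Hence there are $n\ge1$, types $j_1,\dots,j_n$, and a set $B\subset\prod_a(0,s_{j_a})$ of positive measure on which $\sum_a\varphi_{j_a}(v_a)\in\psi(U)$. It suffices to rule out $n\ge2$.

Let $\partial$ denote the distributional derivative on $(0,L)$. For a smooth $\R^d$-valued test function $\chi$ with compact support in $(0,L)$, the map $v\mapsto\langle\varphi_j(v),\chi\rangle$ is smooth with derivative $\langle\partial\varphi_j(v),\chi\rangle$. The same holds for $\psi$. Pairing $\sum_a\varphi_{j_a}(v_a)$ with two test functions gives a smooth map into $\R^2$. It sends $B$ into a smooth curve, which is a null set. Under a submersion, null sets have null preimages. So the map has rank at most one almost everywhere on $B$.

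Apply this to all pairs from a countable dense family of test functions. After removing a null set from $B$, the distributions $\partial\varphi_{j_a}(v_a)$, $a=1,\dots,n$, are pairwise linearly dependent at every point of $B$. None of them is zero, because a constant $\varphi_j(v)$ with $v<s_j$ would contain two equal segments.

By Fubini's theorem, we can choose a point of $B$ that is a limit of other points of $B$ with the same $v_2,\dots,v_n$. Along these points, $\partial\varphi_{j_1}$ stays on the line spanned by $\partial\varphi_{j_2}(v_2)$. Taking difference quotients shows that $\partial^2\varphi_{j_1}(v_1)$ lies on this line as well. Thus $\partial^2\varphi_{j_1}(v_1)=\gamma\,\partial\varphi_{j_1}(v_1)$ for some real $\gamma$. For $y=\sum_a\varphi_{j_a}(v_a)$, the derivative $\partial y$ is a multiple of $\partial\varphi_{j_1}(v_1)$, so $\partial^2y=\gamma\,\partial y$. Then $y\in\psi(U)$ is elementary, a contradiction.
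\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:H}.} If $d=1$, then $h$ is not a rectangle of length at least $L$, and Theorem~\ref{thm:K}(a) gives $\alpha=\tilde\alpha$. If $d>1$ and $\alpha_i\ne\tilde\alpha_i$, then $\alpha_i>0$, and Lemma~\ref{lem:dipole}(a) forces a large drop in row $i$ of $H$. So Lemma~\ref{lem:large}(b) applies in both cases: $\eta=\tilde\eta$, $H=\tilde H$ on $[0,L)$, and $\nu=\tilde\nu$.

We claim that $h_{\cdot,j}=\tilde h_{\cdot,j}$ on $[0,s_j)$ for each $j$. Otherwise,
\[
t_*:=\sup\{t:h_{\cdot,j}=\tilde h_{\cdot,j}\text{ on }[0,t)\}\in[L,s_j).
\]
Put $U:=(t_*-L,t_*-\ell)$. For $v\in U$, the functions $\varphi_j(v)$ and $\tilde\varphi_j(v)$ differ, but they have the same nonzero restriction to $(0,\ell)$. In particular, $v<\min(s_j,\tilde s_j)$.

Suppose first that no $\tilde\varphi_j(v)$, $v\in U$, is elementary. Under (b), this is automatic. Since $\nu=\tilde\nu$ charges $\tilde\varphi_j(U)$, Lemma~\ref{lem:curve} gives $\tilde\varphi_j(v)=\varphi_k(v')$ with $v\in U$ and $v'<s_k$. Restricting to $(0,\ell)$ shows that the segments $(j,v)$ and $(k,v')$ of $H$ coincide. Hence $(k,v')=(j,v)$ and $\tilde\varphi_j(v)=\varphi_j(v)$, a contradiction.

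Under (a), the same argument works with the two models exchanged. The only remaining case is that both $\varphi_j(U)$ and $\tilde\varphi_j(U)$ contain an elementary function. Then both columns are analytic on $(t_*-\ell,t_*+\eps)$ for some $\eps>0$. They agree to the left of $t_*$ and hence on the whole interval, which contradicts the definition of $t_*$.

The claim implies $\tilde H\ge H$ entrywise. By \eqref{mean}, $(\tilde K-K)m=0$, and all components of $m$ are positive. Therefore $\tilde H=H$. \hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor}.} Suppose that the segments of a nonincreasing $h$ at $v<v'$ coincide. Then $h$ is constant and positive on $(v,v'+\ell)$, which is excluded. So $h$ is nonrepeating at scale $\ell$.

Let $\tilde P_L=P_L$. As above, $\nu=\tilde\nu$. By \eqref{y}, $\nu$ is carried by nonincreasing functions without a plateau longer than $\ell$, because a sum of nonincreasing functions is constant on an interval only if every summand is. If $\tilde h$ were not nonincreasing, or had a plateau longer than $\ell$, the same would be true of $\tilde\varphi(v)$ for an interval of $v$, and $\tilde\nu$ would charge these functions. Hence $\tilde h$ is also nonrepeating at scale $\ell$, and Theorem~\ref{thm:H}(a) applies. \hfill$\square$

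\subsection{Proof of Theorem~\ref{thm:est}}\label{pf:est}
\emph{Proof of (a).} Constants depend only on $A,\gamma,L$ and on a fixed $q\in(0,1/2)$. Define $V$ with $f(v)=A(1+v^+)^{-1-\gamma}$. It bounds $Y$, $|Y'|$ and $|Y''|$, and \eqref{V} holds uniformly on $\Theta$. In particular, $\E V^p\le(C_0p)^p$ for $p\ge1$. Put
\[
\delta:=n^{-1/3},\quad k:=\lfloor(\log n)^q\rfloor,\quad\eps:=\delta^{1/12},\quad\Delta_1:=\delta^{1/6},\quad\Delta_2:=\delta^{1/(k+1)}.
\]
For large $n$, consider the events $E_{\Delta_1}(n_1,n_2)$ with $\tau=0$, sites $0,\eps$ and $n_1+n_2\le5$, and the events $\{N((0,\Delta_2])=j\}$ with $j\le k$. Choose a model in $\Theta$ whose probabilities for these events are within $\delta$ of the empirical frequencies, and let $\hat K$ be its branching coefficient. If there is no such model, put $\hat K=0$.

By Hoeffding's inequality, the true model qualifies with probability $1-O(k\exp(-2n^{1/3}))$. It therefore suffices to prove
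\begin{equation}\label{stab}
|K-\tilde K|\le Ck^{-\gamma/(1+\gamma)}
\end{equation}
for any two models in $\Theta$ whose probabilities for these events differ by at most $2\delta$.

\emph{Step 1: the value $\alpha$.} By \eqref{janossy}, $\Delta_1^{-n_1-n_2}\P[E_{\Delta_1}(n_1,n_2)]=\pi(n_1,n_2)+O(\Delta_1)$. So the numbers $\pi(n_1,n_2)$ of the two models differ by $O(\delta^{1/6})$. Put $\omega:=-h'(0)$. Formula \eqref{xsum}, which also holds for $\alpha=0$, and $\E Y'(0)=-m\alpha$ give
\[
M(-u,u)=1+\eps mF(u)+O(\eps^2),\qquad F(u):=-1-\alpha u+(\alpha+\omega u)\lg_\alpha(u),
\]
uniformly on $\Theta$ and on a small complex disc. By Cauchy's estimates, the Taylor coefficients of $mF$ and $\tilde m\tilde F$ up to order five differ by $O(\delta^{1/12})$. Since $F(0)=-1$, the same is true of $m$ and of the coefficients of $F$. Now
\[
F''(u)=\frac{2\omega-\alpha^2+\alpha\omega u}{(1+\alpha u)^2}.
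\]
The difference of two such functions has a numerator of degree at most three. So they coincide if their Taylor coefficients agree up to order three. In that case $\alpha=\tilde\alpha$, because $F''$ has the single pole $-1/\alpha$ if $\alpha>0$ and no pole otherwise.

The coefficients are polynomials in $(\alpha,\omega)\in[0,A]\times[-A,A]$. The {\L}ojasiewicz inequality \citep[Corollary~2.6.7]{bochnak98} states that, if $f_1,f_2$ are polynomials and $f_2$ vanishes at all zeros of $f_1$ in a compact semialgebraic set, then $|f_2|\le C|f_1|^c$ on this set for some $C,c>0$. It yields $|\alpha-\tilde\alpha|\le C\delta^{c}$ for some $c>0$.

\emph{Step 2: cumulants.} By \eqref{janossy}, for $j\le k$,
\[
j!\,\Delta_2^{-j}\,\P[N((0,\Delta_2])=j]=\E\prod_{l=0}^{j-1}(Y(0)+l\alpha)+O(k^{Ck}\Delta_2).
\]
So these expectations differ between the models by at most $k^{Ck}\Delta_2$. We pass from them to the moments of $Y(0)$ by Stirling numbers and powers of $\alpha$, and from the moments to the cumulants $\kappa_j$ by the partition formula. Each step multiplies the errors by at most $k^{Ck}$. As $\delta^c\le\Delta_2$ for large $n$, we get $|\kappa_j-\tilde\kappa_j|\le k^{Ck}\Delta_2$ for $j\le k$. Since $k^2\log k=o(\log n)$, we have $k^{Ck}\Delta_2=o(1/k)$ for every $C$.

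\emph{Step 3: the baseline.} Let $\mu$ be the image of $\nu$ under $y\mapsto y(0)$. Then $\kappa_1=\eta+\int z\,\mu(\d z)$ and $\kappa_j=\int z^j\mu(\d z)$ for $j\ge2$. Put $R:=8C_0k$, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and define
\[
Q(z):=\frac{R}{2k^2}\big(1-\mathcal T_k(1-2z/R)\big)=\sum_{j=1}^kb_jz^j .
\]
Then $b_1=1$, $|b_j|\le C^k$, and $\sum_jb_j\kappa_j=\eta+\int Q\,\d\mu$. On $[0,R]$, we have $0\le Q(z)\le\min(z,R/k^2)$. For $z>R$, we have $|Q(z)|\le Rk^{-2}(4z/R)^k$. The function $\min(\cdot,R/k^2)$ is subadditive, and $\kappa_k\le\E V^k$ because all cumulants are nonnegative. Therefore
\[
\int|Q|\,\d\mu\le m\int_0^\infty\min(h,R/k^2)+Rk^{-2}2^{-k}\le Ck^{-\gamma/(1+\gamma)}.
\]
With Step 2, this gives $|\eta-\tilde\eta|\le Ck^{-\gamma/(1+\gamma)}$. Now \eqref{stab} follows from $K=1-\eta/m$.

\medskip\noindent\emph{Proof of (b).} Fix an integer $q\ge2$ and a smooth probability density $\chi$ with support in $(0,1)$. Put $r_k:=(L+q+1)(q+1)^k$ for $k=1,\dots,q$. Then
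\begin{equation}\label{diss}
\Big|\sum_kn_kr_k\Big|>L+q\qquad\text{for all integer vectors with }0<\sum_k|n_k|\le q .
\end{equation}
The power sums $p_1,\dots,p_q$ are local coordinates near any point of $(0,\infty)^q$ with distinct entries. So there are $z,\tilde z\in(0,\infty)^q$ with equal $p_2,\dots,p_q$ and different $p_1$. Define
\[
h:=\eps\sum_kz_k\chi(\cdot-r_k),\qquad\eta:=1-K,
\]
and likewise $(\tilde\eta,\tilde h)$. For small $\eps$, both models lie in $\Theta$. They have $m=1$ and $|K-\tilde K|=c\eps$ with $c>0$. We show that the total variation distance between $P_L$ and $\tilde P_L$ is $O(\eps^{q+1})$.

The nonempty intersections of clusters with the window form a Poisson process with a finite mean measure $\xi$. By coupling, the distance is at most $\|\xi-\tilde\xi\|$. Let $\varrho$ be the mean measure of all nonempty subsets $S$ of these intersections. Inclusion--exclusion gives
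\[
\|\xi-\tilde\xi\|\le\int2^{\#S}\,|\varrho-\tilde\varrho|(\d S).
\]
We classify $S$ by the smallest subtree of its cluster that contains it. The root of this subtree is an event of $N$. Events occur at rate one, and the descendants of an event are distributed like a cluster.

\emph{Large subtrees.} By Cayley's formula, the expected number of subtrees with a given root and $e$ edges is $K^e(e+1)^{e-1}/e!\le3^{e+1}K^e$. The sum of $2^{\#S}$ over the subsets of such a tree is at most $3^{e+1}$, and integration over the position of the root gives at most $L$. Subtrees with more than $q$ edges thus contribute $O(\eps^{q+1})$ in each model.

\emph{Small subtrees.} A single vertex contributes equally in both models. Fix a tree with between one and $q$ edges, together with the set $S$, which contains all its leaves. Label each edge by the index $k$ of the summand of $h$ that produced it. By \eqref{diss}, $S$ fits into the window only if the paths from the root to the elements of $S$ all carry the same multiset of labels. For every such labelling, the $r_k$ merely translate $S$, and the translation disappears when we integrate over the position of the root.

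The contribution of the tree is therefore a fixed measure times the sum, over these labellings, of $\prod_{\text{edges}}\eps z_{\text{label}}$. If such a labelling exists, the root is not in $S$, so it has at least two children. Every label that occurs then occurs in at least two branches. Hence the sum is a symmetric polynomial in $z$ of degree at most $q$ in which no variable has exponent one. By inclusion--exclusion over coinciding indices, it is a polynomial in $p_2,\dots,p_q$. The contributions to $\varrho$ and $\tilde\varrho$ are equal.

Finally, take $\eps=c'n^{-1/(q+1)}$ with a small $c'>0$. The distance between the two $n$-fold product laws is then at most $1/2$, and Le Cam's two-point bound gives $R_n\ge c''n^{-1/(q+1)}$. As $q$ is arbitrary, (b) follows. \hfill$\square$

\end{document}
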